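\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Control Synthesis for Regular Bang-Bang Problems via\\ Exponentially Convergent Convex Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast convex relaxations can solve optimal control problems whose solutions are discontinuous.
The problems have polynomial data, dynamics and cost that are affine in a box-constrained input, and state constraints that are inactive along optimal trajectories.
We apply the occupation measure method to the extremals of the maximum principle, with the absolute values of the switching functions as additional states.
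The resulting semidefinite programs use no information about the number or location of the switches, and their values converge from below to the global optimum.
We prove that the error at order $k$ is $O(e^{-ck})$ whenever every optimal extremal is regular. This means that it is normal and that its switching functions have only simple zeros, no two at the same time and none at the initial time.
Neither uniqueness nor a second-order optimality condition is needed.
If in addition there are finitely many optimal extremals, an explicit procedure returns a bang-bang control whose switching times, cost and terminal state are exponentially accurate.
By contrast, the standard relaxations have error at least of order $k^{-4}$ on a regular double integrator problem with a single switch.
\end{abstract}

\section{Introduction}

Many optimal control problems with bounded inputs, such as minimum time problems, are solved by controls that jump between the input bounds.
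Shooting methods can locate the jumps to high accuracy, but they do not certify global optimality.
The occupation measure method addresses the global problem.
It rewrites the problem as a Linear Program (LP) over measures \cite{vinter1993} and bounds its value from below by a hierarchy of Semidefinite Programs (SDPs) \cite{lhpt}.
Building on \cite{majumdar}, Zhao, Mohan and Vasudevan \cite{zmv} extract a polynomial controller from each SDP.
They show that a subsequence of these controllers converges weakly when the optimal solution is unique, without assuming that it is continuous.

Their work leaves open whether a discontinuous control can be computed \emph{accurately} in this way.
The general error bounds for such hierarchies in \cite{khj,stl} are at best polynomial in the relaxation order $k$.
A polynomial error is in fact unavoidable for the relaxations of \cite{zmv}: Theorem \ref{thm:lower} below gives a double integrator problem with one switch on which their error is at least of order $k^{-4}$.
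Better reconstruction from the computed moments \cite{claeys,marx} does not change this error.
Piecewise polynomial test functions on a fixed partition \cite{holtorf} can represent a kink, but the switching surface along which the kink lies is unknown.

Our starting point is that this surface is known in the space of states and costates, where it is the zero set of a polynomial switching function $\phi$.
Moreover, $|\phi|$ obeys a polynomial differential equation along every extremal, including singular and chattering ones.
We adjoin $|\phi|$ as a state, so that polynomial test functions can have a kink exactly where the control jumps.

This paper makes the following contributions. They concern polynomial problems that are affine in a box-constrained input and whose optimal trajectories avoid the boundary of the state constraint set. Terminal constraints and free terminal time are allowed.
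\begin{enumerate}[(i)]
\item We construct SDPs, of size polynomial in $k$, whose values $J_k$ increase to the optimal cost $J^*$ (Theorem \ref{thm:conv}).
\item If every optimal extremal is regular, then $J^*-J_k\le Ce^{-ck}$ (Theorem \ref{thm:main}). For a fixed problem, accuracy $\eps$ is thus reached by an SDP of size polynomial in $\log(1/\eps)$. The minimizers may be degenerate or form a continuum, and nothing is assumed about the extremals that are not optimal.
\item If there are also only finitely many optimal extremals, we extract a bang-bang control with exponentially accurate switching times (Theorem \ref{thm:synth}).
\item Under a mild condition on the vector fields, for almost all boundary data and linear perturbations of the cost, an optimal extremal is regular as soon as its switching functions have finitely many zeros (Theorem \ref{thm:generic}).
\end{enumerate}
The additional state is essential, because the $k^{-4}$ lower bound persists if only the maximum principle is imposed.

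Several ideas come from earlier work.
First-order conditions were added to relaxations of static polynomial problems in \cite{nds}, and our treatment of degenerate minimizers adapts a device from \cite{nie}.
For optimal control, the interplay between such conditions and the moment hierarchy is described as unexplored in \cite{sehnalova}.
Absolute values are represented by new variables in \cite{lp}.
Our new constraints play a role similar to that of the Stokes constraints that remove the Gibbs phenomenon from volume computation \cite{tlh}.
Gluing local sums of squares and then approximating them yields fast rates for static trigonometric problems with nondegenerate minima in \cite{bachrudi}.

Section \ref{sec:prelim} states the problem and describes its regular extremals.
Section \ref{sec:LP} introduces the new LP.
Section \ref{sec:sdp} defines its relaxations, proves the exponential rate and extracts the control.
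Section \ref{sec:examples} treats the double integrator and generic data.

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation, states the problem, and proves two lemmas about its extremals.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|p\|_B$ for the maximum of $|p|$ on $B$.
The positive constants $C$ and $c$ may depend on the problem and may change from line to line. They never depend on the indices $k$ and $\ell$, or on a feasible point of a relaxation.

A \emph{constraint set} is a subset $S$ of a box $B=\prod_{i=1}^N[\underline\xi_i,\overline\xi_i]$ that is described by finitely many polynomial equations and inequalities $h\ge0$. The inequalities always include $(\overline\xi_i-\xi_i)(\xi_i-\underline\xi_i)\ge0$ for each $i$.
The cone $Q_d(S)$ consists of all sums of terms of degree at most $d$ of three kinds: a square, a square times one of the polynomials $h$, and a polynomial multiple of one of the equations.

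\subsection{Problem Formulation}

Let $F(t,x,u)=f(t,x)+\sum_{j=1}^m u_jg_j(t,x)$, where $x\in\R^n$ and $u\in U=[-1,1]^m$.
The first $n_0$ coordinates of $x$ have a prescribed initial value $x_0\in\R^{n_0}$.
The remaining coordinates, if any, are parameters to be optimized, and the corresponding components of $F$ are zero.
We consider
\begin{equation}
\tag{$OCP$}
\begin{aligned}
J^*=\min_{(x,u)}\quad & H(x(T))\\
\text{s.t.}\quad & \dot x(t)=F(t,x(t),u(t)),\quad u(t)\in U &&\text{for a.e. } t\in[0,T],\\
& x(t)\in X &&\text{for all } t\in[0,T],\\
& (x_1(0),\dots,x_{n_0}(0))=x_0,\quad \psi(x(T))=b.
\end{aligned}
\end{equation}
Here $f$, $g_j$, $H$ and $\psi:\R^n\to\R^{n_T}$ are polynomial, $n_T=0$ is allowed, and $X$ is a compact set given by finitely many polynomial inequalities.

\begin{rem}
\label{rem:forms}
A running cost that is affine in $u$ becomes an additional state.
A free terminal time becomes a parameter after time is rescaled.
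A terminal inequality becomes an equation with a squared slack parameter.
In each case the assumptions below refer to the transformed problem.
\end{rem}

Since $F$ is affine in $u$ and $X$ is compact, the minimum is attained whenever the problem is feasible.
The following assumption is in force throughout.

\begin{assum}
\label{as:int}
$(OCP)$ is feasible, and every optimal trajectory lies in the interior of $X$.
\end{assum}

\subsection{Extremals}

Let $z=(x,\lambda)\in\R^{2n}$ and $G(t,z,u)=(F,-(\partial_xF)^\top\lambda)$.
The \emph{switching functions} and their derivatives along $\dot z=G$ are
\[
\phi_j(t,z)=\lambda\cdot g_j(t,x),\qquad
\phi_j'(t,z,u)=\lambda\cdot g_j^u(t,x),\qquad
g_j^u:=\partial_tg_j+(\partial_xg_j)F-(\partial_xF)g_j .
\]
The terms containing $u_j$ cancel, so $\phi_j'$ does not depend on $u_j$.
Define the affine map
\[
\beta(z)=\big((x_1,\dots,x_{n_0})-x_0,\ \lambda_{n_0+1},\dots,\lambda_n\big).
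\]
Consider the system
\begin{equation}
\label{eq:flow}
\dot z=G(t,z,u),\qquad u\in U,\qquad u_j\phi_j(t,z)=-|\phi_j(t,z)|\quad(1\le j\le m),
\end{equation}
required to hold almost everywhere, and the boundary conditions
\begin{equation}
\label{eq:bc}
\beta(z(0))=0,\quad \psi(x(T))=b,\quad
\lambda(T)=\nabla\Big(\nu_0H+\sum_{i=1}^{n_T}\nu_i\psi_i\Big)(x(T)),\quad |\nu|^2=1,\quad \nu_0\ge0 .
\end{equation}
An \emph{extremal} is a pair $(z(\cdot),\nu)$ that satisfies \eqref{eq:flow} for some control, satisfies \eqref{eq:bc}, and has $x(t)\in X$ for all $t$.
It is \emph{optimal} if $H(x(T))=J^*$.
By Assumption \ref{as:int} and the maximum principle \cite{vinter2000}, every optimal trajectory is the state component of an extremal.

Gr\"onwall's inequality gives a number $R>0$, computable from the data, such that $|z_i|\le R$ and $|\phi_j|\le R$ along every extremal.
The set of extremals is compact for uniform convergence, because \eqref{eq:flow} is affine in $u$ and so passes to weak limits of controls.
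We denote by $O_0$ and $O_T$ the compact sets of initial points $z(0)$ and terminal points $z(T)$ of optimal extremals.

An extremal is \emph{regular} if
\begin{enumerate}[(R1)]
\item $\nu_0>0$,
\item no switching function vanishes at $t=0$, and
\item whenever some $\phi_j$ vanishes, no other switching function vanishes, and $\phi_j'\ne0$.
\end{enumerate}
In (R3) the inputs other than $u_j$ are locally constant, so the value of $\phi_j'$ is unambiguous.
Conditions of this kind are standard for bang-bang problems \cite{asz,sl}, where they are usually accompanied by a second-order condition.

\begin{assum}
\label{as:reg}
Every optimal extremal is regular.
\end{assum}

This assumption is used only where it is stated.
The first lemma is the familiar construction of a flow of broken extremals \cite{sl}, in the form that we need.

\begin{lem}
\label{lem:flow}
Under Assumption \ref{as:reg} there are a bounded open set $\Omega_0\supset O_0$ and an open interval $I\supset[0,T]$ with the following properties.
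\begin{enumerate}[(i)]
\item Each point of $\Omega_0$ is the value at time $0$ of a solution of \eqref{eq:flow} on $I$ that satisfies (R2) and (R3). The graphs of these solutions fill an open set $\Omega$, and only one solution passes through each point of $\Omega$. Each switching time depends analytically on the initial point.
\item Let $Z:\Omega\to\Omega_0$ send $(t,z)$ to the initial point of the solution through it. Then $Z$ is analytic wherever no switching function vanishes. Near a point where $\phi_j=0$, we have
\[
Z=Z_0+|\phi_j|Z_1
\]
with $Z_0$ and $Z_1$ analytic. The map $Z_0\pm\phi_jZ_1$ is a first integral of $\dot z=G$ when $u_j=\mp1$ and the other inputs keep their local values.
\end{enumerate}
In particular, $(z(\cdot),u(\cdot))\in C([0,T])\times L^1([0,T])$ is a locally Lipschitz function of $z(0)$, and also of $z(T)$.
\end{lem}

\begin{proof}
By compactness of $O_0$ it suffices to work near one optimal extremal.
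Its switching functions have finitely many zeros, and it extends slightly beyond $[0,T]$ with (R3) preserved.
Away from the zeros, \eqref{eq:flow} is a polynomial differential equation.
Near a zero of $\phi_j$, the derivative $\phi_j'$ is nonzero whatever the value of $u_j$.
Every nearby solution therefore crosses the hypersurface $\Sigma=\{\phi_j=0\}$ exactly once. It follows one polynomial vector field before the crossing and another after it, and both are transversal to $\Sigma$.
This gives uniqueness in both directions of time.
By the implicit function theorem, the crossing time and crossing point are analytic functions of a point on either adjacent arc.
Composing finitely many such maps proves (i) and the analyticity of $Z$ away from the zeros.

On the incoming side of $\Sigma$, the map $Z$ agrees with an analytic first integral $Z_{\rm in}$ of the incoming field, which extends across $\Sigma$ along that field.
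On the outgoing side it agrees with $Z_{\rm out}=Z_{\rm in}\circ\Pi$, where $\Pi$ is the analytic projection onto $\Sigma$ along the outgoing field.
The difference $Z_{\rm out}-Z_{\rm in}$ vanishes on $\Sigma$, so it is an analytic multiple of $\phi_j$.
This proves (ii). The last claim follows from (i) and from the fact that $Z$ is locally Lipschitz.
\end{proof}

Let $N_\delta$ denote the open $\delta$-neighborhood of $O_0$.
The next lemma takes the place of a second-order condition.

\begin{lem}
\label{lem:isolated}
Under Assumption \ref{as:reg} there is $\delta>0$ with $N_{4\delta}\subset\Omega_0$ such that every solution $(z(\cdot),\nu)$ of \eqref{eq:flow} and \eqref{eq:bc} with $z(0)\in N_{4\delta}$ is an optimal extremal.
\end{lem}

\begin{proof}
Suppose not. By compactness and Lemma \ref{lem:flow}, some optimal extremal is then a limit of solutions of \eqref{eq:flow} and \eqref{eq:bc} that are not optimal extremals.
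These eventually stay in $X$ and have $\nu_0>0$, so their cost differs from $J^*$.
By Lemma \ref{lem:flow}(ii), the terminal data $(z(T),\nu)$ of nearby solutions form a semianalytic set.
The curve selection lemma \cite{loj} says that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set.
It gives an analytic arc of terminal data, with $\nu_0>0$, along which $H$ is not constant.

Take two solutions $(z,u,\nu)$ and $(\bar z,\bar u,\bar\nu)$ on this arc, and let $\Delta=|\bar z(T)-z(T)|$.
By Lemma \ref{lem:flow}, $\|\bar z-z\|_\infty+\|\bar u-u\|_{L^1}=O(\Delta)$.
The boundary conditions give
\[
\lambda(0)\cdot(\bar x-x)(0)=0,\qquad
\lambda(T)\cdot(\bar x-x)(T)=\nu_0\big(H(\bar x(T))-H(x(T))\big)+O(\Delta^2).
\]
The costate equation gives
\[
\frac{d}{dt}\,\lambda\cdot(\bar x-x)=\sum_j\phi_j(t,z)(\bar u_j-u_j)+O\big(\Delta^2+\Delta|\bar u-u|\big).
\]
Where $\bar u_j\ne u_j$ we have $\phi_j(t,z)\phi_j(t,\bar z)\le0$, and hence $\phi_j(t,z)=O(\Delta)$.
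Integrating yields $H(\bar x(T))-H(x(T))=O(\Delta^2)$.
Thus $H$ has zero derivative along the arc, which is a contradiction.
\end{proof}

\section{Infinite Dimensional Linear Program}
\label{sec:LP}

This section writes a Liouville equation for extremals and shows that the resulting LP has value $J^*$.

Along any solution of \eqref{eq:flow}, the function $s_j=|\phi_j|$ is Lipschitz and satisfies
\begin{equation}
\label{eq:s}
\dot s_j=-u_j\phi_j',\qquad s_j+u_j\phi_j=0,\qquad \phi_j+u_js_j=0\qquad\text{almost everywhere}.
\end{equation}
Where $\phi_j\ne0$, this holds because $u_j=-\operatorname{sign}\phi_j$.
On the set where $\phi_j=0$, both $\dot s_j$ and $\phi_j'$ vanish almost everywhere.
No regularity is needed.
Accordingly, for a test function $v(t,z,s)$ we define
\begin{equation}
\label{eq:L}
\LL v=\partial_tv+\nabla_zv\cdot G-\sum_{j=1}^m u_j\phi_j'\,\partial_{s_j}v .
\end{equation}
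We use four constraint sets:
\begin{align*}
Y&=\{(t,z,s)\in[0,T]\times[-R,R]^{2n}\times[0,R]^m:\ x\in X,\ s_j^2=\phi_j(t,z)^2\ \forall j\},\\
K&=\{(t,z,s,u)\in Y\times U:\ s_j+u_j\phi_j=0,\ \phi_j+u_js_j=0\ \forall j\},\\
K_0&=\{(z,s):\ (0,z,s)\in Y,\ \beta(z)=0\},\\
K_T&=\{(z,s,\nu):\ (T,z,s)\in Y,\ \nu\in[0,1]\times[-1,1]^{n_T},\ |\nu|^2=1,\\
&\hspace{2.55cm}\psi(x)=b,\ \lambda=\nabla(\nu_0H+\textstyle\sum_{i\ge1}\nu_i\psi_i)(x)\}.
\end{align*}
The last three inherit the equations and inequalities of $Y$.
The LP is taken over nonnegative measures $\mu_0$, $\mu$ and $\mu_T$ on $K_0$, $K$ and $K_T$:
\begin{equation}
\tag{$E$}
\begin{aligned}
\inf\quad&\int H\,d\mu_T\\
\text{s.t.}\quad&\int v(T,\cdot)\,d\mu_T-\int v(0,\cdot)\,d\mu_0=\int\LL v\,d\mu\qquad\forall v\in\R[t,z,s],\\
&\mu_0(K_0)=1 .
\end{aligned}
\end{equation}

\begin{thm}
\label{thm:LP}
The value of $(E)$ is $J^*$.
For every feasible triple there is a probability measure $\rho$ on extremal curves $z(\cdot)$ under which the laws of $z(0)$ and $z(T)$ are the $z$-marginals of $\mu_0$ and $\mu_T$.
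\end{thm}

\begin{proof}
By \eqref{eq:s}, the occupation measure and the endpoints of an optimal extremal form a feasible triple of cost $J^*$.

For the converse we argue as in \cite{hk}, using only test functions that do not depend on $s$.
Functions of $t$ alone show that the $(t,z)$-marginal of $\mu$ has the form $dt\,\bar\mu_t(dz)$.
Let $\bar u(t,z)$ be the conditional mean of $u$.
The conditions in \eqref{eq:flow} are affine in $u$, so $\bar u_j\phi_j=-|\phi_j|$ almost everywhere, and $\bar\mu_t$ solves the continuity equation for the field $G(t,z,\bar u(t,z))$. Its end values are the $z$-marginals of $\mu_0$ and $\mu_T$.
The superposition principle \cite[Theorem 8.2.1]{ags} states that a probability-valued solution of the continuity equation with a bounded Borel field is the family of time marginals of a probability measure on integral curves.
By the support conditions, almost every such curve is an extremal for some $\nu$.
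Its state component is feasible for $(OCP)$, so $\int H\,d\mu_T\ge J^*$.
\end{proof}

The test functions that involve $s$ are therefore redundant in $(E)$.
They matter for the relaxations, because the nonsmooth first integral $Z$ becomes analytic in the new variables.
Near a point of $Y$ with $(t,z)\in\Omega$, define the \emph{local lift} $\tilde Z(t,z,s)$ as follows. It is $Z(t,z)$ if no switching function vanishes at the point, and it is $Z_0+s_jZ_1$ if $\phi_j$ does.

\begin{lem}
\label{lem:lift}
Let Assumption \ref{as:reg} hold.
\begin{enumerate}[(i)]
\item Near a point of $Y$ at which two local lifts are defined, their difference is a combination of the polynomials $s_j^2-\phi_j^2$ with analytic coefficients.
\item Near a point of $K$ with $(t,z)\in\Omega$, the map $\LL\tilde Z$ is a combination of the equations of $K$ with analytic coefficients.
\item $\LL(s_j^2-\phi_j^2)=-2\phi_j'\,(\phi_j+u_js_j)$.
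\end{enumerate}
\end{lem}

\begin{proof}
Where $\phi_j=0$, the germs $Z_0$ and $Z_1$ are determined by $Z$.
Where $\phi_j\ne0$, we have $s_j-|\phi_j|=(s_j^2-\phi_j^2)/(s_j+|\phi_j|)$.
This proves (i), and (iii) follows directly from \eqref{eq:L}.

For (ii), first suppose that $\phi_i\ne0$ at the point. There $s_i>0$ and $u_i=\bar u_i\in\{-1,1\}$.
The identity
\[
s_i(1-u_i^2)=(s_i+u_i\phi_i)-u_i(\phi_i+u_is_i)
\]
shows that $u_i-\bar u_i$ is locally an analytic combination of the equations.
We may thus replace each such $u_i$ by $\bar u_i$.
If no switching function vanishes, this replacement makes $\LL Z$ zero.

Now suppose that $\phi_j$ vanishes, and omit the index $j$.
After the replacement, $\LL$ acts on functions of $(t,z)$ as $D_0+uD_1$, where $D_0\phi=\phi'$ and $D_1\phi=0$.
Lemma \ref{lem:flow}(ii) says that $(D_0\mp D_1)(Z_0\pm\phi Z_1)=0$.
Adding and subtracting these two identities gives
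\[
D_0Z_0=\phi D_1Z_1,\qquad D_1Z_0=\phi D_0Z_1+\phi'Z_1 .
\]
Consequently $\LL(Z_0+sZ_1)=(s+u\phi)D_0Z_1+(\phi+us)D_1Z_1$.
\end{proof}

\section{Semidefinite Relaxations}
\label{sec:sdp}

This section truncates $(E)$, bounds the truncation error, and extracts a control.

\subsection{LMI Relaxations}

Let $2k$ be at least the degree of $H$ and of all the constraints.
The relaxation of order $k$ replaces the three measures by linear functionals $L_0$, $L$ and $L_T$ on polynomials of degree at most $2k$:
\begin{equation}
\tag{$E_k$}
\begin{aligned}
J_k=\inf\quad&L_T(H)\\
\text{s.t.}\quad&L_T(v(T,\cdot))-L_0(v(0,\cdot))=L(\LL v)\qquad\text{whenever }\deg v,\ \deg\LL v\le2k,\\
&L_0(1)=1,\\
&L_0\ge0\text{ on }Q_{2k}(K_0),\qquad L\ge0\text{ on }Q_{2k}(K),\qquad L_T\ge0\text{ on }Q_{2k}(K_T).
\end{aligned}
\end{equation}
The last line consists of linear equations and Linear Matrix Inequalities (LMIs) on moment and localizing matrices.
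Hence $(E_k)$ is an SDP whose size, for a fixed problem, is polynomial in $k$.
From now on, a function of $t$ inside $L_0$ or $L_T$ is evaluated at $t=0$ or $t=T$.

The following certificate is known; see, for example, \cite{gdv}.

\begin{lem}
\label{lem:sup}
Let $S\subset B\subset\R^N$ be a constraint set. If $\deg p\le d$, then $(2d+2)^N\|p\|_B\pm p\in Q_{2d}(S)$.
\end{lem}

\begin{proof}
Rescale $B$ to $[-1,1]^N$, and expand $p$ in the Chebyshev products $T_\alpha=\prod_iT_{\alpha_i}(\xi_i)$.
There are at most $(d+1)^N$ terms, and each coefficient has modulus at most $2^N\|p\|_B$.
Now
\[
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_i\big(1-T_{\alpha_i}(\xi_i)^2\big)\prod_{l<i}T_{\alpha_l}(\xi_l)^2,
\]
and $1-T_{\alpha_i}(\xi_i)^2$ is $1-\xi_i^2$ times a square. Thus $1\pm T_\alpha\in Q_{2d}(S)$.
\end{proof}

\begin{lem}
\label{lem:limit}
Let $(L_0^i,L^i,L_T^i)$ be functionals that are nonnegative on $Q_{d_i}(K_0)$, $Q_{d_i}(K)$ and $Q_{d_i}(K_T)$, where $d_i\to\infty$.
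Suppose that $L_0^i(1)=1$ and that $L_T^i(v)-L_0^i(v)-L^i(\LL v)\to0$ for every polynomial $v(t,z,s)$.
Then a subsequence converges, on every polynomial, to a feasible point of $(E)$.
\end{lem}

\begin{proof}
The choices $v=1$ and $v=t$ bound $L_T^i(1)$ and $L^i(1)$.
Lemma \ref{lem:sup} then bounds each moment, and a diagonal subsequence converges.
The box inequalities make each quadratic module Archimedean. By Putinar's theorem \cite{putinar}, a functional that is nonnegative on every $Q_d(S)$ is therefore integration against a measure on $S$.
\end{proof}

\begin{thm}
\label{thm:conv}
The values $J_k$ are nondecreasing and converge to $J^*$.
\end{thm}

\begin{proof}
Truncation shows that $J_k\le J_{k+1}\le J^*$. Apply Lemma \ref{lem:limit} to nearly optimal points of $(E_k)$, and then apply Theorem \ref{thm:LP}.
\end{proof}

\subsection{Certificates with Exponentially Small Error}

Lemma \ref{lem:lift} provides analytic identities that hold only locally.
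We now show how to turn such identities into global polynomial ones.
All sequences in this subsection are indexed by $\ell\ge1$, and the index is often omitted.

A sequence of functions $a_\ell$ is \emph{moderate} at $\xi\in\R^N$ if, on one complex neighborhood of $\xi$, every $a_\ell$ is holomorphic, real at real points, and bounded by $C^\ell$.
It is \emph{small} at $\xi$ if in addition $|a_\ell|\le Ce^{-c\ell}$ on a real neighborhood of $\xi$.
A sequence of real polynomials is \emph{tame} if its degrees are at most $C\ell$ and its coefficients are bounded by $C^\ell$. Tame sequences are moderate everywhere.

Fix a constraint set $S$.
For moderate sequences, write $a\approx a'$ at $\xi$ if $a-a'$ is the sum of a small sequence and a combination of the equations of $S$ with moderate coefficients.
Write $a\gtrsim0$ at $\xi$ if $a\approx\sum_ih_ia_i^2$ there. In this finite sum the $a_i$ are moderate, and each $h_i$ is either $1$ or an inequality polynomial of $S$.
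We use three facts.
\begin{enumerate}[(F1)]
\item For any $A>0$, a moderate sequence is within $Ce^{-A\ell}$ of a tame one on a complex neighborhood of $\xi$. Take Taylor polynomials of degree $M\ell$ with $M$ large.
\item The partial derivatives of a small sequence are small. Apply (F1), then Cauchy's estimate to the remainder and Markov's inequality to the polynomial on a small real cube.
\item If $a\approx a'$, and $a'$ is uniformly bounded on a real neighborhood of $\x i$, then $P(a)\approx P(a')$ for every fixed polynomial $P$. Indeed, if $a''$ is the small part of $a-a'$, then $P(a)-P(a'+a'')$ is a combination of the equations and $P(a'+a'')-P(a')$ is small.
\end{enumerate}

Our cutoffs are Landau's classical polynomials.
Let $D$ be a Borel subset of a ball of diameter $\varrho$ in $\R^N$, and set
\begin{equation}
\label{eq:landau}
\pi_{D,M}(\xi)=c_M\int_D\big(1-|\xi-\xi'|^2/\varrho^2\big)^{2M}d\xi' .
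\end{equation}
The constant $c_M=O(M^{N/2})$ is chosen so that the kernel has integral $1$ over $|\xi-\xi'|\le\varrho$.
The polynomial $\pi_{D,M}$ is a sum of squares of degree at most $4M$, and it takes values in $[0,1]$ on the ball.
For fixed $\eta>0$, it is at most $Ce^{-cM}$ at points of the ball whose distance from $D$ is at least $\eta$. It is at least $1-Ce^{-cM}$ at points whose $\eta$-neighborhood lies in $D$.

\begin{lem}
\label{lem:glue}
Let $S\subset B$ be a constraint set.
\begin{enumerate}[(i)]
\item If $p_\ell$ is tame and $p\gtrsim0$ at every point of $S$, then $p_\ell+Ce^{-c\ell}\in Q_{C\ell}(S)$.
\item Let open sets $V$ cover $S$, and let each carry a sequence $a^V$ that is moderate at all its points. Suppose that $a^V\approx a^{V'}$ at every point of $V\cap V'\cap S$. Then there is a tame sequence $p$ such that, for each $V$, we have $p\approx a^V$ at every point of $V\cap S$.
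\end{enumerate}
\end{lem}

\begin{proof}
We first construct an approximate partition of unity.
Let $V_i$ be finitely many open sets that cover $B$, and let $A>0$.
For small $\eta$, the $2\eta$-neighborhood of $B$ can be partitioned into Borel sets $D_i$ whose closed $\eta$-neighborhoods $C_i$ lie in $V_i$.
Put $\pi_i=\pi_{D_i,M\ell}$ with $M$ large. These are tame sequences of sums of squares, and on the $\eta$-neighborhood of $B$ they satisfy
\begin{equation}
\label{eq:pou}
0\le\pi_i\le1,\qquad \Big|1-\sum_i\pi_i\Big|\le Ce^{-A\ell},\qquad \pi_i\le Ce^{-A\ell}\ \text{ outside }C_i .
\end{equation}

(i) The relation $p\gtrsim0$ also holds at every point of $B\setminus S$.
If an equation fails at such a point, then $p$ is a moderate multiple of it.
If an inequality $h\ge0$ fails, then $4p=(p+1)^2+h\big((p-1)/\sqrt{-h}\big)^2$.

Use (F1), with a sufficiently large rate, to replace the moderate factors in each local representation by tame ones.
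By compactness we obtain a finite open cover $V_i$ of $B$ and tame sequences $q_i\in Q_{C\ell}(S)$ with $|p-q_i|\le Ce^{-c\ell}$ on $V_i$.
Choose $A$ larger than the exponential growth rates of $p$ and of all the $q_i$ on $B$.
Then $q=\sum_i\pi_iq_i$ belongs to $Q_{C\ell}(S)$. By \eqref{eq:pou},
\[
|p-q|\le\Big|1-\sum_i\pi_i\Big|\,|p|+\sum_i\pi_i|p-q_i|\le Ce^{-c\ell}\quad\text{on }B .
\]
Lemma \ref{lem:sup}, applied to $p-q$, completes the proof of (i).

(ii) Refine the cover and use (F1), so that there are finitely many sets $V_i$, each carrying a tame sequence $q_i$.
Add the set $\R^N\setminus S$, carrying the zero sequence.
Choose $A$ larger than the growth rates of the $q_i$ near $B$, and put $p=\sum_i\pi_iq_i$.
At a point $\xi\in V_l\cap S$, write
\[
p-q_l=\sum_i\pi_i(q_i-q_l)-\Big(1-\sum_i\pi_i\Big)q_l .
\]
The last term is small, and so are the terms with $\xi\notin V_i$.
In each remaining term, $q_i-q_l\approx0$ and $\pi_i$ is bounded.
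Hence $p\approx q_l$ at $\xi$.
\end{proof}

\subsection{Exponential Convergence of the Relaxed Problems}

Assumption \ref{as:reg} is in force in this subsection and the next.
We construct a polynomial cutoff that is almost constant along extremals, and use it to split a feasible point of $(E_k)$ into two parts.
The part near the optimal extremals has an exponentially accurate cost, and the other part is strictly suboptimal.

Fix $\delta$ as in Lemma \ref{lem:isolated}.
Let $\TT\subset\Omega$ be the compact tube formed by the graphs over $[0,T]$ of the solutions that start in $\overline{N_{3\delta}}$.
Let $\chi_\ell=\pi_{N_{2\delta},\ell}$ be the polynomial \eqref{eq:landau} on $\R^{2n}$, for an open ball that contains $\Omega_0$ and $[-R,R]^{2n}$.
Then $1-\chi$ is small at the points of $N_\delta$, and $\chi$ is small at the points of the ball outside $\overline{N_{3\delta}}$.

\begin{lem}
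\label{lem:cutoff}
There are tame sequences $w_\ell,v_\ell\in\R[t,z,s]$ such that, at points of $Y$,
\begin{equation}
\label{eq:wv}
\begin{aligned}
&w\approx\chi(\tilde Z),\quad v\approx\chi(\tilde Z)^2|\beta(\tilde Z)|^2&&\text{if }(t,z)\in\Omega,\\
&w\approx0,\quad v\approx0&&\text{if }(t,z)\notin\TT .
\end{aligned}
\end{equation}
They satisfy
\begin{equation}
\label{eq:almost}
Ce^{-c\ell}\pm\LL\big((1-w_\ell)^2\big)\in Q_{C\ell}(K).
\end{equation}
Moreover, $|L_T(v_\ell)|\le Ce^{-c\ell}$ at every feasible point of $(E_k)$ with $k\ge C\ell$.
\end{lem}

\begin{proof}
Let $\zeta$ be $\chi$ or $\chi^2|\beta|^2$.
For two local lifts, $\zeta(\tilde Z)-\zeta(\tilde Z')$ is a combination of the components of $\tilde Z-\tilde Z'$ with moderate coefficients. By Lemma \ref{lem:lift}(i), it is $\approx0$.
At a point of $Y$ with $(t,z)\in\Omega\setminus\TT$, the sequence $\zeta(\tilde Z)$ is small.
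Lemma \ref{lem:glue}(ii) therefore gives \eqref{eq:wv}.

Thus $v$ is locally the sum of three terms: $\zeta(\tilde Z)$ or $0$, a moderate combination of the $s_j^2-\phi_j^2$, and a small sequence.
Apply $\LL$ to them, using Lemma \ref{lem:lift}(ii), Lemma \ref{lem:lift}(iii) and (F2) respectively.
This shows that $\LL v\approx0$ at every point of $K$.
By (F3) the same argument applies to $(1-w)^2$, and Lemma \ref{lem:glue}(i) gives \eqref{eq:almost}.

By (R2), $\tilde Z(0,z,s)=z$. The components of $\beta$ are among the equations of $K_0$, so $v(0,\cdot)\approx0$ at every point of $K_0$.
Since $L_0(1)=1$ and $L(1)=T$, Lemma \ref{lem:glue}(i) bounds both terms on the right of $L_T(v)=L_0(v)+L(\LL v)$.
\end{proof}

The splitting is $1=w(2-w)+(1-w)^2$. We begin with the first part.

\begin{lem}
\label{lem:near}
Let $p\in\R[z]$ vanish on $O_T$. There are constants, depending on $p$, such that every feasible point of $(E_k)$ with $k\ge C\ell$ satisfies
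\[
\big|L_T\big(w_\ell(2-w_\ell)\,p\big)\big|\le Ce^{-c\ell}.
\]
\end{lem}

\begin{proof}
Consider a point $\xi=(z,s,\nu)\in K_T$ with $(T,z)\in\TT$.
Near $\xi$, write $\tilde\beta=\beta(\tilde Z)$ and $\tilde\chi=\chi(\tilde Z)$, both at time $T$.
We claim that $p$ vanishes at every point near $\xi$ that satisfies the equations of $K_T$, has $s\ge0$, and has $\tilde\beta=0$.
If $\tilde\beta(\xi)\ne0$, there are no such points.
Otherwise Lemma \ref{lem:isolated} shows that $\xi$ is the end of an optimal extremal, so $\nu_0>0$ near $\xi$. The same lemma then shows that each such point is the end of an optimal extremal, which proves the claim.

Risler's real analytic Nullstellensatz \cite{risler} states the following. If an analytic germ $p$ vanishes on the real zero set of an ideal of analytic germs, then $p^{2r}$ plus a sum of squares belongs to the ideal for some $r\ge1$.
It yields
\begin{equation}
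\label{eq:risler}
-p^{2r}=\sigma+a\cdot\tilde\beta\qquad\text{modulo the equations of }K_T,
\end{equation}
where $a$ is analytic and $\sigma$ is a finite sum of analytic squares, each multiplied by $1$ or by an inequality polynomial of $K_T$.
This is immediate if every $s_j$ is positive at $\xi$.
Otherwise exactly one $s_j$ vanishes, by (R3). In that case, substitute $s_j=\varsigma^2$, apply the theorem, and take the even part in $\varsigma$.
The even part of a square has the form $a_0^2+s_ja_1^2$, and $s_j$ is locally $s_j(R-s_j)$ times an analytic square.

Cover $K_T$ by finitely many neighborhoods of two types. On the first type, \eqref{eq:risler} and the first line of \eqref{eq:wv} hold. On the second type, the second line of \eqref{eq:wv} holds.
Multiplying \eqref{eq:risler} by an even power of $p$, we may use one value of $r$ throughout.
Let $c_1>0$ be a common decay rate for $L_T(v_\ell)$ and for the small terms in these finitely many representations.
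Put $\eps=e^{-c_1\ell/(4r)}$.

The polynomial $\omega(y)=1+y+y^{2r}$ is nonnegative on $\R$, so it is a sum of squares (compare \cite{nie}).
On a neighborhood of the first type, set
\[
W=\tilde\chi(2-\tilde\chi),\qquad \hat a=\tfrac12\tilde\chi^{2r-1}(2-\tilde\chi)^{2r}a .
\]
By \eqref{eq:risler}, the following identity holds modulo the equations of $K_T$:
\[
Wp+\eps^{1-4r}\tilde\chi^2|\tilde\beta|^2+\eps\,(1+|\hat a|^2)
=\eps\,\omega(Wp/\eps)+\eps^{1-2r}W^{2r}\sigma+\eps\,\big|\hat a+\eps^{-2r}\tilde\chi\tilde\beta\big|^2 .
\]
The right side is $\gtrsim0$. The last term on the left is small, because $0\le\tilde\chi\le1$.
Since $\eps^{1-4r}e^{-c_1\ell}=\eps$, the small terms in \eqref{eq:wv} stay small after multiplication by $\eps^{1-4r}$.
On neighborhoods of both types we conclude that
\[
w(2-w)p+\eps^{1-4r}v\gtrsim0 .
\]
Lemma \ref{lem:glue}(i) now gives
\[
L_T\big(w(2-w)p\big)\ge-\eps^{1-4r}L_T(v)-Ce^{-c\ell}\ge-C\eps-Ce^{-c\ell}.
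\]
Replacing $p$ by $-p$ gives the opposite bound.
\end{proof}

The second part may contain singular or chattering extremals. A compactness argument handles all of them at once.

\begin{lem}
\label{lem:far}
There is $\eta>0$ such that, for large $\ell$, every feasible point of $(E_k)$ with $k\ge C\ell$ satisfies
\[
L_T\big((1-w_\ell)^2(H-J^*)\big)\ge\eta\,L_T\big((1-w_\ell)^2\big)-Ce^{-c\ell}.
\]
\end{lem}

\begin{proof}
Define $\hat L(p)=L((1-w_\ell)^2p)$ for $\deg p\le\ell$, and define $\hat L_0$ and $\hat L_T$ in the same way.
These functionals are nonnegative on the respective cones $Q_\ell$.
For a fixed polynomial $P(t,z,s)$ and large $\ell$, the test function $(1-w_\ell)^2P$ gives
\begin{equation}
\label{eq:res}
\big|\hat L_T(P)-\hat L_0(P)-\hat L(\LL P)\big|=\big|L\big(P\,\LL((1-w_\ell)^2)\big)\big|\le C_Pe^{-c_2\ell}.
\end{equation}
To obtain the bound, write $P$ as a difference of two squares, multiply \eqref{eq:almost} by each of them, and use Lemma \ref{lem:sup}. The rate $c_2$ does not depend on $P$.

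Choose a polynomial $q(z)$ that is negative on $O_0$ and positive on $[-R,R]^{2n}\setminus N_\delta$.
At a point of $K_0$ with $z\in N_\delta$, we have $(1-w)^2q\approx0$.
At any other point of $K_0$, the polynomial $q$ is the square of an analytic function.
After decreasing $c_2$, Lemma \ref{lem:glue}(i) gives
\begin{equation}
\label{eq:q}
\hat L_0(q)\ge-Ce^{-c_2\ell}.
\end{equation}

Let $\theta=\hat L_0(1)\ge0$. By \eqref{eq:res}, $\hat L_T(1)=\theta+O(e^{-c_2\ell})$.
If $\theta\le e^{-c_2\ell/2}$, the lemma follows from the bound $|\hat L_T(H-J^*)|\le C\hat L_T(1)$ given by Lemma \ref{lem:sup}.

It remains to find $\eta>0$ such that $\hat L_T(H-J^*)\ge\eta\theta$ whenever $\ell$ is large and $\theta>e^{-c_2\ell/2}$.
If there were none, there would be a sequence of such feasible points with $\ell\to\infty$ and $\limsup\hat L_T(H-J^*)/\theta\le0$.
By \eqref{eq:res}, the triples $(\hat L_0,\hat L,\hat L_T)/\theta$ satisfy the hypotheses of Lemma \ref{lem:limit}.
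Theorem \ref{thm:LP} and \eqref{eq:q} then give a probability measure $\rho$ on extremals with
\[
\int\big(H(x(T))-J^*\big)\,d\rho\le0,\qquad\int q(z(0))\,d\rho\ge0 .
\]
The first inequality makes almost every extremal optimal. This contradicts the second, because $q<0$ on $O_0$.
\end{proof}

Adding the two parts gives the main result.

\begin{thm}
\label{thm:main}
Let Assumptions \ref{as:int} and \ref{as:reg} hold.
\begin{enumerate}[(i)]
\item There are $C,c>0$ such that $0\le J^*-J_k\le Ce^{-ck}$ for all large $k$.
\item For every $p\in\R[z]$ that vanishes on $O_T$ there are $C,c>0$ with the following property. For all large $k$ and all $\eps\ge0$, every feasible point of $(E_k)$ with $L_T(H)\le J_k+\eps$ satisfies $|L_T(p)|\le C(\eps+e^{-ck})$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\ell=\lfloor k/C_1\rfloor$, with $C_1$ large enough for the preceding lemmas.
The polynomial $H-J^*$ vanishes on $O_T$, and $L_T(1)=1$.
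Lemmas \ref{lem:near} and \ref{lem:far} therefore show that every feasible point satisfies
\begin{equation}
\label{eq:key}
L_T(H)-J^*\ge\eta\,L_T\big((1-w_\ell)^2\big)-Ce^{-c\ell}.
\end{equation}
The first term on the right is nonnegative, which proves (i).

In the setting of (ii), $J_k\le J^*$ and \eqref{eq:key} give $L_T((1-w_\ell)^2)\le C(\eps+e^{-c\ell})$.
By Lemma \ref{lem:sup}, a bound of the same form holds for $|L_T((1-w_\ell)^2p)|$.
Lemma \ref{lem:near} bounds the rest of $L_T(p)$.
\end{proof}

\subsection{Control Extraction}

If the optimal extremal is unique, Theorem \ref{thm:main}(ii) shows that the first moments $L_T(z)$ approximate its terminal point with exponential accuracy.
If there are several, the first moments may average them, so we localize before taking the mean.

Let $(L_0,L,L_T)$ be feasible for $(E_k)$ with $L_T(H)\le J_k+e^{-k}$.
Let $\varrho$ be the diameter of $B_R=[-R,R]^{2n}$, and put $\kappa_y(z)=(1-|z-y|^2/\varrho^2)^{\lfloor k/8\rfloor}$.
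\begin{enumerate}[1.]
\item Choose a point $y$ of the finite grid $B_R\cap k^{-1}\mathbb Z^{2n}$ that maximizes $L_T(\kappa_y)$.
\item Set $\hat z=L_T(z\kappa_y)/L_T(\kappa_y)$.
\item Integrate \eqref{eq:flow} backward from $z(T)=\hat z$, and let $u_k$ be the resulting control.
\end{enumerate}
Let $x_k$ be the trajectory that $u_k$ generates from the prescribed initial state $x_0$, with the parameter values contained in $\hat z$.

\begin{thm}
\label{thm:synth}
Let Assumptions \ref{as:int} and \ref{as:reg} hold, and suppose that $O_T$ is finite.
For all large $k$ the procedure is well defined, $u_k$ takes values in $\{-1,1\}^m$, and $x_k$ stays in $X$.
There is an optimal pair $(x^*,u^*)$, possibly depending on $k$, such that
\[
\|u_k-u^*\|_{L^1}+\|x_k-x^*\|_\infty+|\psi(x_k(T))-b|+|H(x_k(T))-J_k|\le Ce^{-ck}.
\]
The controls $u_k$ and $u^*$ have the same sequence of switches, at times that differ by at most $Ce^{-ck}$. The only exception is that, if a switching function vanishes at $T$, then $u_k$ may have one further switch within $Ce^{-ck}$ of $T$.
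\end{thm}

\begin{proof}
Write $O_T=\{\zeta_1,\dots,\zeta_M\}$.
Fix polynomials $P_i$ with $P_i(\zeta_l)=\delta_{il}$, and let $\theta_i=L_T(P_i^2)\ge0$.
Let $q\in\R[z]$ have degree at most $k/2$.
By Markov's inequality, $q=q(\zeta_i)+(z-\zeta_i)\cdot q_i$, where $\deg q_i\le k/2$ and $\|q_i\|_{B_R}\le Ck^2\|q\|_{B_R}$. Hence
\[
q-\sum_iq(\zeta_i)P_i^2=\Big(1-\sum_iP_i^2\Big)q+\sum_iP_i^2\,(z-\zeta_i)\cdot q_i .
\]
The right side is a sum of terms $pq'$, where $p$ is a fixed polynomial that vanishes on $O_T$ and $q'$ is $q$ or a component of some $q_i$.
Since $L_T$ is nonnegative on squares, $L_T(pq')^2\le L_T(p^2)L_T(q'^2)$.
Theorem \ref{thm:main}(ii) bounds the first factor and Lemma \ref{lem:sup} bounds the second. Therefore
\begin{equation}
\label{eq:atoms}
\Big|L_T(q)-\sum_i\theta_iq(\zeta_i)\Big|\le Ce^{-ck}\|q\|_{B_R}.
\end{equation}

Taking $q=1$ shows that $\sum_i\theta_i\to1$.
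Each $\zeta_i$ is within $C/k$ of a grid point $y'$, and there $\kappa_{y'}(\zeta_i)\ge1-C/k$.
For large $k$ the selected point thus has $L_T(\kappa_y)\ge1/(2M)$.
By \eqref{eq:atoms}, this forces $y$ to lie within $Ck^{-1/2}$ of some $\zeta_i$.
Then $\kappa_y(\zeta_l)\le Ce^{-ck}$ for $l\ne i$.
Applying \eqref{eq:atoms} to $(z-\zeta_i)\kappa_y$ gives $|\hat z-\zeta_i|\le Ce^{-ck}$.

Let $(x^*,u^*)$ belong to the optimal extremal that ends at $\zeta_i$.
The claims about $u_k$ follow from Lemma \ref{lem:flow}.
Those about $x_k$ follow from Gr\"onwall's inequality, Assumption \ref{as:int} and Theorem \ref{thm:main}(i).
\end{proof}

\begin{rem}
Without terminal constraints, $(x_k,u_k)$ is feasible for large $k$, so $J_k\le J^*\le H(x_k(T))$. One SDP then yields both a control and a certificate that it is within $Ce^{-ck}$ of the global optimum.
\end{rem}

\section{Examples}
\label{sec:examples}

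This section compares $(E_k)$ with the existing relaxations on the double integrator, and then examines how often Assumption \ref{as:reg} holds.

\subsection{Double Integrator}

Consider $\dot x_1=x_2$, $\dot x_2=u$ with $x(0)=0$, $T=2$, $X=[-5,5]^2$, $H=x_1-x_2$, and no terminal constraint.
Since
\begin{equation}
\label{eq:di}
\frac{d}{dt}\big(x_1+(1-t)x_2\big)=(1-t)u,
\end{equation}
the optimal control is $\operatorname{sign}(t-1)$, and $J^*=-1$.
The only extremal has $\lambda=(1,1-t)$ and $\phi=1-t$. It is regular, so Theorem \ref{thm:main} applies.

The relaxation of order $k$ in \cite{zmv} uses moments of degree at most $2k$ and imposes Liouville's equation for polynomials in $(t,x)$.
It also splits the $(t,x)$-marginal of the occupation measure as $\gamma=\sigma_++\sigma_-+\hat\sigma$, where the three parts are nonnegative and $\sigma_+-\sigma_-$ represents $u\gamma$.

\begin{thm}
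\label{thm:lower}
For this problem, the relaxation of order $k$ in \cite{zmv} has value at most $J^*-2^{-17}k^{-4}$.
The same is true of $(E_k)$, with $R=5$, if its test functions are not allowed to depend on $s$.
\end{thm}

\begin{proof}
Let $d=4k$ and $\Delta=1/(16d^2)$.
Let $x_+(t)$ be the polynomial solution with $u=1$ that agrees with the optimal trajectory on $[1,2]$.
Define a second path with four arcs. It follows the optimal trajectory until time $1$, runs \emph{backward} along $x_+$ to time $1-\Delta$, uses $u=-1$ until time $1$, and uses $u=1$ until time $2$.
By \eqref{eq:di}, its cost is $-1-\Delta^2$.
On every arc set $\lambda=(1,1-t)$ and $s=-u(1-t)$.

Let $L$ be the average of the oriented time integrals along the optimal path and the second path. Let $L_0$ and $L_T$ be the averages of the evaluations at their endpoints, with $\nu=1$.
Liouville's equation holds for every polynomial in $(t,z)$, and the equations of $K$ hold on every arc.
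All the forward arcs lie in $K$.

Let $P$ be a polynomial of degree at most $2k$ that is nonnegative on $K$, and let $q(t)$ be its value along $x_+$ with $u=1$.
Then $\deg q\le d$, and $q\ge0$ on $[1,2]$.
Put $M=\max_{[1-\Delta,2]}|q|$. Markov's inequality gives $|q'|\le2d^2M$ on this interval.
It follows that $q\ge M/2$ at some point of $[1,2]$, and then that
\[
\int_1^2q\,dt\ge\frac{M}{16d^2}\ge\int_{1-\Delta}^1q\,dt .
\]
The second arc of the optimal path thus outweighs the backward arc, and $L(P)\ge0$.
This gives a feasible point of the restricted $(E_k)$ with cost $-1-\Delta^2/2=J^*-2^{-17}k^{-4}$.

For the relaxation of \cite{zmv}, forget $\lambda$ and $s$. Let $\sigma_\pm$ be the contributions of the arcs with $u=\pm1$, and let $\hat\sigma=0$. The same estimate shows that $\sigma_+$ satisfies its positivity constraints, and $\sigma_-$ is a measure.
\end{proof}

A single test function involving $s$ excludes this spurious solution.
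For $v=\lambda_1(\lambda\cdot x)-\tfrac12\lambda_2s$ we have $\LL v=\tfrac12\lambda_1(s+u\phi)$, so $(E_k)$ requires $L_T(v)=L_0(v)$.
For the functionals above, this equation reads $L_T(H)=-1$.

\begin{rem}
The minimum time example of \cite{zmv} steers the double integrator from $(0.3,1)$ to the origin.
After rescaling time to $[0,1]$, it reads $\dot x_1=\tau x_2$, $\dot x_2=\tau u$, with parameter $\tau\in[0,3]$ and cost $H=\tau$.
The optimal control has one interior switch, at which $x_2=-\sqrt{0.8}$, and $\tau^*=1+2\sqrt{0.8}<3$.
The costate $\lambda_2$ is a nonzero affine function of time that vanishes at the switch, and $\nu_0=\sqrt{0.8}\,\lambda_1\ne0$.
The optimal extremal is thus unique and regular.
Theorems \ref{thm:main} and \ref{thm:synth} apply once $(x_1,x_2)$ is confined to a sufficiently large box.
\end{rem}

\subsection{Generic Data}

An extremal can fail to be regular because a switching function has infinitely many zeros, as on singular and chattering arcs.
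The next result shows that the other kinds of failure are exceptional.

\begin{thm}
\label{thm:generic}
Fix $f$, $g$, $X$, $H$ and $\psi$.
Suppose that no $g_j$ has a zero in $[0,T]\times\operatorname{int}X$.
Suppose also that each pair $(g_i,g_j)$ with $i\ne j$, and each pair $(g_j,g_j^{u})$ with $u\in\{-1,1\}^m$, is linearly independent at some point $(t,x)$.
Consider $(OCP)$ with cost $H(x)+a\cdot x$.
For almost every $(x_0,b,a)\in\R^{n_0+n_T+n}$, every extremal that stays in $\operatorname{int}X$ and whose switching functions have finitely many zeros is regular.
\end{thm}

\begin{proof}
First suppose that such an extremal has $\nu_0=0$.
Keep its finite sequence of control values fixed, and consider the analytic map
\[
(x(0),t_1,\dots,t_M)\longmapsto\big(x_1(0),\dots,x_{n_0}(0),\psi(x(T))\big),
\]
where the $t_l$ are the switching times.
The differential of $\sum_{i\ge1}\nu_i\psi_i(x(T))$ is
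\[
\lambda(0)\cdot dx(0)+\sum_l\phi(t_l,z(t_l))\cdot\big(u(t_l^-)-u(t_l^+)\big)\,dt_l=\sum_{i\le n_0}\lambda_i(0)\,dx_i(0).
\]
Since $\nu\ne0$, the point $(x_0,b)$ is a critical value of the map.
There are countably many such maps, so by Sard's theorem these data form a null set.

Now suppose that $\nu_0>0$, and rescale $(\lambda,\nu)$ so that $\nu_0=1$.
The parameter costates affect neither the switching functions nor the other variables. We therefore work with $(t,x,\lambda_1,\dots,\lambda_{n_0})$, in dimension $1+n+n_0$.
If (R2) or (R3) fails, the extremal meets one of the sets
\[
\{t=0,\ \phi_j=0\},\qquad\{\phi_i=\phi_j=0\},\qquad\{\phi_j=\lambda\cdot g_j^u=0\}.
\]
Over $[0,T]\times\operatorname{int}X$, each of these is semialgebraic of codimension at least two.
Indeed, $\phi_j=0$ is always a nontrivial linear condition on $\lambda$. In the last two sets, the second condition is independent of it unless $(t,x)$ lies in a proper algebraic subset.
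These sets are thus finite unions of analytic manifolds of dimension at most $n+n_0-1$.

Starting from a point of such a manifold, follow the extremal to the next zero of a switching function.
That time is an isolated zero of an analytic function, and hence a simple zero of the function or of one of its time derivatives.
By the implicit function theorem, it lies on one of countably many analytic graphs over the starting point.
Repeat this finitely many times, forward and backward, and recover the parameter costates by integration from their zero initial values.
It follows that $(z(0),z(T))$ lies in one of countably many analytic families with at most $n+n_0-1$ parameters.

Finally, the data $x_0$, $b=\psi(x(T))$ and $a=\lambda(T)-\nabla(H+\sum_{i\ge1}\nu_i\psi_i)(x(T))$ are analytic functions of these parameters and of $\nu_1,\dots,\nu_{n_T}$.
There are fewer than $n_0+n_T+n$ variables, so these data also form a null set.
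\end{proof}

\section{Conclusion}

A jump in the optimal control need not make moment relaxations slow.
With the costate and the absolute values of the switching functions as additional states, one hierarchy of SDPs finds the global optimum of a regular bang-bang problem at an exponential rate.
When there are finitely many optimal extremals, it also recovers the switching times of one of them at an exponential rate.

The price is roughly twice as many variables as in \cite{zmv}.
The constants depend on the problem and are not explicit, and no numerical experiments are reported here.
If an optimal extremal is singular or chatters, the relaxations still converge, but we prove no rate.
Active state constraints and costs that are not affine in the input require a different extremal system and are not covered.

\end{document}
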